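# χ-Explorer: Minimax Active Estimation of Trajectory Laws in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned transition model is used by rolling it out for many steps, yet minimax active model estimation measures its error after one step. We determine how accurately the $H$-step trajectory laws of an unknown communicating Markov decision process (MDP) can be learned from a single run of $t$ steps. For every MDP, horizon and family $\Theta$ of test policies, the locally minimax $\ell_1$ error is $\sqrt{2/(\pi t)}\,V^\star_\Theta$ to first order. The constant $V^\star_\Theta$ solves a design problem over occupancy measures, in which the intrinsic complexity of a state–action pair becomes a chi-square statistic of the test trajectory.

We give an algorithm, χ-Explorer, that attains this constant without prior knowledge, and a converse for all learners. For any fixed relative slack, both hold at finite budgets with remainder $\widetilde{\mathcal O}((H+D)S^2A/t)$, where $D$ is the diameter. When all policies and initial states are tested, a convex program of polynomial size gives the rate within universal constants, and the worst-case rate is $\sqrt{(H+D)S^2A/t}$. Up to a logarithmic factor, the same program gives the instance-optimal regret of zero-shot planning for all bounded trajectory objectives.

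## I. Introduction

An agent that learns a model of its environment must decide where to spend its samples. For independent distributions, the allocation that minimizes the worst estimation error was studied in [2]. In an MDP, the allocation must also be realizable by a policy [3], [4]. Gu, Mitra and Javidi [1] describe the difficulty of a state–action pair by the ratio of an intrinsic complexity to the square root of its visitation frequency. Their κ-Explorer approaches the best worst-case ratio $V^\star$, with constants that depend on mixing and on an occupancy floor. A Bayesian version for the squared $\ell_2$ error appears in [5].

These criteria concern a single transition, whereas planning and simulation depend on whole trajectories. The simulation lemma [6], [7] connects the two at the cost of a factor $H$, but it does not say how to explore when multi-step accuracy is the goal. The choice matters: we show that the one-step minimax allocation can lose a factor of order $\sqrt H$ with only two states. Trajectory-level accuracy is studied as all-policy model estimation in [8], which gives worst-case bounds over episodic model classes. It is also the strongest of the simulator criteria listed in [9]. Minimax bounds for a long-run divergence of uncontrolled chains are given in [10]. The instance-dependent guarantees of [11], [12] concern expected Markov rewards. We know of no earlier instance-optimal result for trajectory laws.

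Two obstacles arise. First, the trajectory error is not a sum or a maximum of one-step errors. Errors on frequent transitions largely cancel along a path, while errors on rare transitions add. Second, the best allocation and the means of reaching it both depend on the unknown kernel. They must be learned without assumptions on mixing or on the smallest transition probability.

In this paper we identify the exact leading constant of the optimal trajectory error and prove matching finite-sample bounds. The family of test policies is arbitrary, so the result covers task-dependent exploration, a direction raised in [1]. For the family of all tests, we reduce the design to an explicit convex program. It follows that small error $\alpha$ costs $\Theta((H+D)S^2A/\alpha^2)$ steps in the worst case. By comparison, uniform sample requests through [13], combined with the chain rule for relative entropy, give the leading term $\widetilde{\mathcal O}(HDS^2A/\alpha^2)$. Finally, we apply the result to zero-shot planning.

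## II. Problem Formulation

The MDP has $S\ge2$ states and $A$ actions. We write $x=(s,a)$ for a state–action pair, $P_x$ for its next-state distribution, and $k_x$ for the support size of $P_x$. The stationary occupancy measures of a kernel $Q$ form the polytope
$$
\mathcal D^{(Q)}:=\Big\{d\in\Delta(\mathcal S\times\mathcal A):\ \sum_a d_{(y,a)}=\sum_x d_xQ_{xy}\ \ \forall y\in\mathcal S\Big\}.
$$

A *test* $\theta$ of length $H$ consists of an initial distribution and a policy, which may be randomized and history dependent. Under $Q$, it induces a law $Q^\theta$ on trajectories $z=(x_1,\dots,x_H,s_{H+1})$. Let $\Theta_H$ be the set of all such tests, and fix a nonempty $\Theta\subseteq\Theta_H$. For example, $\Theta$ may consist of one target policy, or of all policies from one initial state.

A learner $\mathfrak A$ starts from a fixed state, acts for $t$ steps without resets, and returns a kernel $\widehat P$. Its risk is
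$$
R_t(\mathfrak A,P):=\sup_{\theta\in\Theta}\ \mathbb E\,\big\|\widehat P^\theta-P^\theta\big\|_1 .
$$
For $\Theta=\Theta_1$, this is the worst-pair error of [1].

Let $m_{xy}$ count the transitions from $x$ to $y$ in $z$, and let $m_x=\sum_y m_{xy}$. The *intrinsic complexity of $x$ along $z$* is
$$
\chi_x^2(z):=\sum_{y:P_{xy}>0}\frac{(m_{xy}-m_xP_{xy})^2}{P_{xy}} .
$$
For an allocation $n\ge0$, with the convention $0/0=0$, define
$$
V_\theta(n):=\mathbb E_{z\sim P^\theta}\sqrt{\sum_x\frac{\chi_x^2(z)}{n_x}},\qquad
V_\Theta(n):=\sup_{\theta\in\Theta}V_\theta(n),\qquad
V_\Theta^\star:=\min_{d\in\mathcal D^{(P)}}V_\Theta(d).
$$
The function $V_\theta$ is convex, nonincreasing and homogeneous of degree $-1/2$. We write $V_H$ and $V_H^\star$ when $\Theta=\Theta_H$. For another kernel $Q$, we write $V^Q_\Theta$ and $V_\Theta^\star(Q)$.

When $H=1$, a transition from $x$ to $y$ has $\chi_x^2=(1-P_{xy})/P_{xy}$. Hence
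$$
V_1(d)=\max_x \frac{c_x}{\sqrt{d_x}},\qquad c_x=\sum_y\sqrt{P_{xy}(1-P_{xy})},
$$
which is exactly the surrogate of [1].

For a function $f\ge0$ on pairs, let
$$
J_H^Q(f):=\max_{\theta\in\Theta_H}\mathbb E_{Q^\theta}\sum_{i=1}^Hf(x_i),\qquad
g^Q(f):=\max_{d\in\mathcal D^{(Q)}}\langle d,f\rangle .
$$
Let $d^\circ(Q)$ maximize $\sum_x\log d_x$ over $\mathcal D^{(Q)}$. The Hellinger distance is $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, and $h_Q^2$ denotes the function $x\mapsto h^2(P_x,Q_x)$. We write $Q\ll P$ if $Q_x\ll P_x$ for all $x$. The letter $K$ denotes a universal constant that may change from line to line.

## III. χ-Explorer: Algorithm and Main Result

### A. χ-Explorer

The inputs are the budget $t$, the family $\Theta$ and a slack $\varepsilon\in(0,1/100]$. Set
$$
\iota=\log(SAt),\qquad \beta=2S\iota,\qquad \eta=\frac{\iota}{\varepsilon},\qquad
M=\Big\lceil \frac{144S^2A\iota^2}{\varepsilon^2}\Big\rceil,\qquad
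L=\Big\lfloor\frac{\varepsilon t}{2M}\Big\rfloor .
$$
A short pilot learns to navigate. The remaining steps execute the allocation that is optimal for the pilot model.

**Algorithm 1: χ-Explorer**

1. **Pilot.** Run $M$ episodes of $2L$ steps. Before each one, compute the visit counts $T_x$, the empirical kernel $\bar P$ (uniform on unvisited pairs), and $u_x=\min\{1,\beta/(\varepsilon^2T_x)\}$. From the current state, play a policy that maximizes $1-\mathbb E_{\bar P}\prod_{i\le 2L}(1-u_{x_i})$. After the last episode, update $\bar P$ and freeze it.
2. **Design.** Choose $\bar d$ to minimize $V_\Theta^{\bar P}(d)$ over $d\in\mathcal D^{(\bar P)}$ with $d\ge\varepsilon d^\circ(\bar P)$.
3. **Collection.** Reset the counts and run $\lfloor(1-\varepsilon)t/L\rfloor$ episodes of $L$ steps. In each, play a policy that maximizes the expected total reward under $\bar P$, for the reward
$$
r_x=\frac1{t\bar d_x}\exp\Big(-\frac{\eta T_x}{t\bar d_x}\Big)
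$$
computed at the start of the episode.
4. **Output.** Let $b_x=\lceil(1-10\varepsilon)t\bar d_x\rceil$. Return the empirical distribution $\widehat P_x$ of the first $b_x$ transitions from $x$ in Step 3.

If $L=0$, if $\bar P$ is not communicating, or if a quota $b_x$ is missed, the algorithm returns an arbitrary kernel. The policies in Steps 1 and 3 are computed by backward induction.

The pilot adapts the explore-or-exploit argument of [6]. Step 3 uses exponential weights for covering, as in [16], [11]. The allocation $d^\circ$ is a Kiefer–Wolfowitz design [15]. That design and the use of fresh samples after a pilot also appear in [14].

### B. Main Theorem

**Assumption 1.** The kernel $P$ is communicating. We let $D$ be the least integer such that, for all states $s,s'$, some policy reaches $s'$ from $s$ in expected time at most $D$.

Define
$$
\xi:=\frac{(H+D)S^2A\,\iota^2}{t},\qquad
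\mathcal N:=\Big\{Q\ll P:\ g^P(h_Q^2)\le\frac{600\,S^2A\,\iota^2}{\varepsilon t}\Big\}.
$$
The neighborhood $\mathcal N$ contains $P$ and shrinks to it as $t$ grows. A converse needs such a neighborhood, because a learner could simply return $P$.

**Theorem 1.** There are universal constants $c_0,K>0$ such that the following holds under Assumption 1 whenever $\xi\le c_0\varepsilon^4$.

(a) χ-Explorer satisfies
$$
\sup_{Q\in\mathcal N}R_t(\chi\text{-Explorer},Q)\le(1+15\varepsilon)\sqrt{\frac{2}{\pi t}}\;V_\Theta^\star+\frac{K\xi}{\varepsilon}.
$$

(b) Every learner $\mathfrak A$, even one that is given $P$, satisfies
$$
\sup_{Q\in\mathcal N}R_t(\mathfrak A,Q)\ge(1-6\varepsilon)\sqrt{\frac{2}{\pi t}}\;V_\Theta^\star-\frac{K\xi}{\varepsilon}.
$$

With $\varepsilon=t^{-1/5}$, the minimax risk over $\mathcal N$, multiplied by $\sqrt t$, converges to $\sqrt{2/\pi}\,V_\Theta^\star$.

The objective in Step 2 is convex, but it averages over exponentially many trajectories. For $\Theta=\Theta_H$, it has an explicit substitute. Let
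$$
\varphi_x(n):=\sum_{y:\,0<P_{xy}<1}\frac{P_{xy}(1-P_{xy})}{n_xP_{xy}+\sqrt{n_xP_{xy}(1-P_{xy})}},
$$
$$
C_H:=\min\big\{\|n\|_1:\ n\in\mathbb R_+\mathcal D^{(P)},\ \ J_H^P(\varphi(n))\le1\big\}.\tag{1}
$$
Each $\varphi_x$ is convex. The last constraint holds exactly when there are vectors $w_i$ with $w_1\le1$, $w_{H+1}=0$, and $w_i(s)\ge\varphi_x(n)+P_xw_{i+1}$ for all $x=(s,a)$. Thus (1) is a convex program with $SA+SH$ variables.

**Theorem 2.** Let Assumption 1 hold and let $\Theta=\Theta_H$.

(a) We have $\sqrt{C_H}/24\le V_H^\star\le4\sqrt{C_H}$.

(b) Take $\varepsilon=1/100$. In Step 2, solve (1) for $\bar P$ and set $\bar d=(1-\varepsilon)n/\|n\|_1+\varepsilon d^\circ(\bar P)$, or $\bar d=d^\circ(\bar P)$ if $n=0$. For every $t$, the risk at $P$ is at most $K(\sqrt{C_H/t}+\xi)$. Moreover, with probability at least $1-5/t$,
$$
\max_{\theta\in\Theta_H}\|\widehat P^\theta-P^\theta\|_1\le K\sqrt\iota\,\big(\sqrt{C_H/t}+\xi\big).
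$$

Theorem 1 is proved in Section IV, and Theorem 2 in Appendix G.

## IV. Theoretical Analysis

We first relate the trajectory error to $V_\theta$. We then analyze the exploration and prove the converse.

### A. Trajectory Error and the Surrogate Objective

For $Q\ll P$, the linear part of the likelihood ratio of a trajectory is
$$
\Lambda_Q(z):=\sum_{i=1}^H\Big(\frac{Q_{x_is_{i+1}}}{P_{x_is_{i+1}}}-1\Big).
$$

**Proposition 1.** Let $Q\ll P$ and $\rho=J_H^P(h_Q^2)$. For every $\theta\in\Theta_H$,
$$
\|Q^\theta-(1+\Lambda_Q)P^\theta\|_1\le K\rho,\qquad h^2(P^\theta,Q^\theta)\le K\rho .
$$

The first inequality is a finite-sample counterpart of the expansions of local asymptotic theory [17]. Its constant depends neither on $H$ nor on the smallest entry of $P$. The second is a form of Hellinger subadditivity [18]. Both are proved in Appendix B.

**Proposition 2.** Let $1\le b_x\le t$ be integers. Let $\widetilde P_x$ be the empirical distribution of $b_x$ independent draws from $P_x$, independently over $x$. For every $\theta\in\Theta_H$,
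$$
\mathbb E\|\widetilde P^\theta-P^\theta\|_1\le\sqrt{2/\pi}\;V_\theta(b)+K\iota\,J_H^P(S/b)+KH/t .
$$

The proof is in Appendix C. For the rest of this section, assume $\xi\le c_0\varepsilon^4$. The next lemma, proved in Appendix D, shows that all kernels in $\mathcal N$ pose nearly the same design problem.

**Lemma 1.** Let $Q\in\mathcal N$.

(i) The diameter of $Q$ is at most $5D$. For every $f\ge0$, the gains $g^P(f)$ and $g^Q(f)$ are within a factor $1+6\varepsilon$ of each other.

(ii) If $n\ge\varepsilon d^\circ(Q)$, then $J_H^P(S/n)\le5t\xi/(\varepsilon\iota^2)$, and $|V_\theta(n)-V_\theta^Q(n)|\le K\sqrt t\,\xi/\varepsilon$ for every $\theta\in\Theta_H$.

(iii) Some $d\in\mathcal D^{(Q)}$ with $d\ge\varepsilon d^\circ(Q)$ satisfies $V_\Theta^Q(d)\le(1-7\varepsilon)^{-1/2}V_\Theta^\star+K\sqrt t\,\xi/\varepsilon$.

### B. Exploration Analysis

**Lemma 2.** With probability at least $1-2/t$, the pilot returns $\bar P\in\mathcal N$ such that $h(P^\theta,\bar P^\theta)\le\varepsilon$ for all $\theta\in\Theta_L$.

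**Lemma 3.** Conditionally on such a pilot, Step 3 meets every quota $b_x$ with probability at least $1-1/t$.

Both lemmas are proved in Appendix E.

### C. Converse and Proof of Theorem 1

**Proposition 3.** Let $\alpha=\varepsilon t\,d^\circ(P)$. Draw the rows $Q_x\sim\mathrm{Dirichlet}(\alpha_xP_x)$ independently, each on the support of $P_x$. Then $\mathbb P(Q\in\mathcal N)\ge1-1/t$. For every learner run in $Q$, averaging also over $Q$,
$$
\sup_{\theta\in\Theta}\mathbb E\|\widehat P^\theta-Q^\theta\|_1\ge(1-6\varepsilon)\sqrt{\frac2{\pi t}}\,V_\Theta^\star-\frac{K\xi}\varepsilon .
$$

The proof, in Appendix F, applies Stein's method to the posterior separately for each test trajectory. Convexity of $V_\theta$ then replaces the learner's adaptive visit counts by their means.

*Proof of Theorem 1.* The loss is at most $2$, so kernels outside $\mathcal N$ contribute at most $2/t$ in Proposition 3. This gives (b).

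For (a), first let the true kernel be $P$, and condition on a pilot as in Lemma 2. Lemma 1(ii)–(iii) and the choice of $\bar d$ give
$$
V_\Theta(\bar d)\le(1-7\varepsilon)^{-1/2}V_\Theta^\star+K\sqrt t\,\xi/\varepsilon .
$$
Generate the transitions of Step 3 from independent i.i.d. sequences, one for each pair. Let $\widetilde P$ use the first $b_x$ entries of each sequence. By Lemma 3, $\widehat P=\widetilde P$ except with probability $1/t$. Since $b\ge(1-10\varepsilon)t\bar d$, Proposition 2 and Lemma 1(ii) yield
$$
R_t(\chi\text{-Explorer},P)\le(1+10\varepsilon)\sqrt{2/(\pi t)}\,V_\Theta^\star+K\xi/\varepsilon .
$$
Now apply this bound with $Q\in\mathcal N$ as the true kernel, dividing $c_0$ by $5$ to allow for its diameter. Lemma 1(iii) bounds $V_\Theta^\star(Q)$, and $(1+10\varepsilon)(1-7\varepsilon)^{-1/2}\le1+15\varepsilon$. ∎

## V. Discussion and Conclusion

The statements of this section are proved in Appendix H.

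### A. Specific Choices of the Horizon

Let $\dim(P)=\sum_x(k_x-1)$ be the number of free transition parameters.

**Proposition 4.**

(i) Both $C_H$ and $(V_H^\star)^2$ are at most $(H+D)\dim(P)$. Moreover, $C_H/H\to\dim(P)$ as $H\to\infty$.

(ii) Let $S\ge8$ be a power of two, $A\ge2$, and $D_0\ge\log_2S$ an integer. Some MDP of diameter at most $3D_0$ has $C_H\ge(H+D_0)S^2A/K$ for all $H$.

(iii) For every $H\ge2$, some MDP with $S=A=2$ has $V_H^\star\le2\sqrt{H+2}$, while its one-step minimax allocation $d$ has $V_H(d)\ge H/6$. This $d$ also maximizes the objective $U_\kappa$ of [1] for every $\kappa$.

Take $\Theta=\Theta_H$ and parameters as in (ii). By Theorems 1 and 2, the worst-case risk has order $\sqrt{(H+D)S^2A/t}$ once $t\ge K(H+D)S^2A\iota^4$. Thus the horizon and the diameter enter the sample complexity as a sum.

The horizon also determines the right exploration objective. At $H=1$, it is the $\kappa\to\infty$ objective of [1]. For long horizons, the proof of (i) shows that maximizing $\sum_x(k_x-1)\log d_x$ is optimal within a constant. This is the $\kappa=2$ objective with $c_x^2$ replaced by $k_x-1$.

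### B. Zero-Shot Planning

A *task* is an initial state together with a payoff $U(z)\in[0,1]$ on trajectories of length $H$. Examples include temporal goals and the event that a return exceeds a threshold. After exploring, a planner must return a policy for every task without further interaction. Let $\mathrm{Reg}$ be its largest suboptimality over all tasks.

**Corollary 1.** Let $A\ge2$, $\varepsilon=1/100$ and $\xi\le c_0\varepsilon^4$. Planning optimally in the model of Theorem 2(b) gives
$$
\mathrm{Reg}\le K\sqrt\iota\,\big(\sqrt{C_H/t}+\xi\big)
$$
with probability at least $1-5/t$. For every exploration strategy and planner,
$$
\sup_{Q\in\mathcal N}\mathbb E_Q\,\mathrm{Reg}\ge K^{-1}\sqrt{C_H/t}-K\xi .
$$

### C. Conclusion

We determined the exact first-order risk of learning trajectory laws from one run, for every communicating MDP and every family of tests. Three questions remain. We do not know whether the exact design in Step 2 can be computed efficiently; the program (1) loses a universal factor and treats only $\Theta_H$. The bounds in Corollary 1 differ by $\sqrt\iota$. Finally, we have not optimized the numerical constants or the dependence on $\varepsilon$.

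## Appendix A: Preliminaries

We use $\frac12\|\mu-\nu\|_1\le h(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)}$ and three published facts. Below, $N$ is a standard normal variable.

**(F1)** [19, Theorem 11.2.1]. The empirical distribution $\hat p$ of $j$ draws from a distribution $p$ on $S$ points satisfies $\mathbb P(j\,\mathrm{KL}(\hat p\|p)>\beta)\le(j+1)^Se^{-\beta}$. Since $\beta=2S\iota$, with probability at least $1-1/t$ the bound $j\,\mathrm{KL}\le\beta$ holds for all pairs and all $j\le t$.

**(F2)** [20]. Let $X_j$ be independent and centered, with total variance $\sigma^2>0$. For every 1-Lipschitz $\phi$, we have $|\mathbb E\phi(\sum_jX_j)-\mathbb E\phi(\sigma N)|\le\sigma^{-2}\sum_j\mathbb E|X_j|^3$.

**(F3)** [21, Lemma 2.4, rescaled]. For 1-Lipschitz $\phi$ and $\sigma>0$, there is a $C^1$ function $f$ with $|f'|\le1/\sigma$ and $\sigma^2f'(y)-yf(y)=\phi(y)-\mathbb E\phi(\sigma N)$.

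We repeatedly use the *restart property*: conditionally on the past, the rest of a test is again a test, of no greater length. The next lemma collects standard tools. Part (a) uses the span argument of [23], and (b) is Khas'minskii's moment bound.

**Lemma 4.** Let $f\ge0$ and $F=\sum_{i\le H}f(x_i)$.

(a) We have $Hg^Q(f)\le J_H^Q(f)$. If $Q$ has diameter at most $D'$, the optimal value of $\mathbb E_QF$ from any state lies between $(H-D')g^Q(f)$ and $(H+D')g^Q(f)$.

(b) Every test satisfies $\mathbb E_QF^2\le2J_H^Q(f)\,\mathbb E_QF$.

(c) If $Q$ is communicating, then $g^Q(1/d^\circ(Q))=SA$.

(d) Suppose $h(P^\theta,Q^\theta)\le\varepsilon$ for all $\theta\in\Theta_H$. Then every test satisfies $|\mathbb E_PF-\mathbb E_QF|\le4\varepsilon\min\{J_H^P(f),J_H^Q(f)\}$.

(e) If $\langle b,f\rangle\le\lambda g^Q(f)$ for all $f\ge0$, then $b\le\lambda d$ for some $d\in\mathcal D^{(Q)}$.

*Proof.* (a) The first claim follows by starting a test in a stationary occupancy measure. For the second, the equation $g+w(s)=\max_a\{f(s,a)+Q_{(s,a)}w\}$ has a solution with $g=g^Q(f)$ [22, Chapters 8–9]. Since $f\ge0$, every action increases $w$ by at most $g$ in expectation. Following a fastest route between two states gives $\max w-\min w\le D'g$. Telescoping the equation gives both bounds.

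(b) Use $F^2\le2\sum_if(x_i)\sum_{j\ge i}f(x_j)$ and the restart property.

(c) The uniform policy has a positive occupancy measure, so $d^\circ>0$. First-order optimality gives $\sum_x d_x/d^\circ_x\le SA$ on $\mathcal D^{(Q)}$, with equality at $d^\circ$.

(d) Cauchy–Schwarz and (b) bound the difference by $\sqrt2\,\varepsilon\,(J_H^P(f)+J_H^Q(f))$. The same bound therefore holds for $|J_H^P(f)-J_H^Q(f)|$. Hence the sum of the two values is at most $2/(1-\sqrt2\varepsilon)$ times their minimum.

(e) Apply the minimax theorem to $\langle\lambda d-b,f\rangle$, with $f$ in the simplex. ∎

**The score martingale.** For $P_{xy}>0$, let $v_{xy}\in\mathbb R^{SA\times S}$ vanish outside block $x$ and equal $n_x^{-1/2}(e_y/\sqrt{P_{xy}}-\sqrt{P_x})$ on that block. Then $G_i=\sum_{j\le i}v_{x_js_{j+1}}$ is a martingale under $P^\theta$, and
$$
\|G_H\|^2=\sum_x\frac{\chi_x^2}{n_x},\qquad
\|v_{xy}\|^2=\frac{1-P_{xy}}{n_xP_{xy}},\qquad
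V_\theta(n)^2\le\mathbb E\|G_H\|^2\le J_H^P\Big(\frac{k-1}{n}\Big).\tag{2}
$$

**The linear term.** Fix $z$ with $P^\theta(z)>0$. On the support of $P_x$, put $\psi_x(y)=m_{xy}/P_{xy}-m_x$ and $B_x=\sum_ym_{xy}/P_{xy}$. Then
$$
\Lambda_Q(z)=\sum_xQ_x\psi_x,\qquad P_x\psi_x=0,\qquad P_x\psi_x^2=\chi_x^2,\qquad|\psi_x|\le B_x.\tag{3}
$$
Since $\mathbb E m_{xy}=P_{xy}\mathbb Em_x$, every $n>0$ satisfies
$$
\mathbb E_{z\sim P^\theta}\sum_xB_x/n_x\le J_H^P(S/n).\tag{4}
$$

## Appendix B: Proof of Proposition 1

Work under $P^\theta$, and write $\mathbb E_i$ for expectation given $x_1,\dots,x_i$. Let $\Delta_i$ be the $i$-th term of $\Lambda_Q$. Put $\nu_i=\sqrt{1+\Delta_i}-1$ and $h_i^2=h_Q^2(x_i)$. Then $\mathbb E_i\Delta_i=0$, $\mathbb E_i\nu_i^2=h_i^2$ and $\Delta_i=2\nu_i+\nu_i^2$. Split $\Delta_i$ into the martingale differences
$$
\Delta_i'=2\nu_i+h_i^2,\qquad\Delta_i''=\nu_i^2-h_i^2 .
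$$
They satisfy $\mathbb E_i(\Delta_i')^2\le4h_i^2$ and $\mathbb E_i|\Delta_i''|\le2h_i^2$. Hence $\mathbb E|\Lambda_Q|\le2\sqrt\rho+2\rho$, which settles the case $\rho\ge1$. Assume $\rho<1$. By the restart property, the part of $\Lambda_Q$ after any stopping time has conditional $L^1$ norm at most $4$.

**Stopping the likelihood ratio.** Let $Z_i=\prod_{j\le i}(1+\Delta_j)$, so that $Q^\theta=Z_HP^\theta$. Let $\tau$ be the first index with $Z_\tau>2$, and let $U=\max_{i\le H}|Z_{i\wedge\tau}-1|$. Then $U\le X+Y$, where
$$
X=\max_{i\le H}\Big|\sum_{j\le i\wedge\tau}Z_{j-1}\Delta_j'\Big|,\qquad Y=\sum_{j\le H\wedge\tau}Z_{j-1}|\Delta_j''| .
$$
Doob's inequality gives $\mathbb EX^2\le64\rho$, and $\mathbb EY\le4\rho$. Considering $Y\le1$ and $Y>1$ separately shows that $\min\{U^2,U\}\le2X^2+2Y$. On $\{\tau\le H\}$ we have $U>1$ and $Z_\tau\le2U$. Therefore
$$
\mathbb E\min\{U^2,U\}\le136\rho,\qquad\mathbb P(\tau\le H)\le136\rho,\qquad\mathbb E[Z_\tau;\tau\le H]\le272\rho.\tag{5}
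$$
The variable $(\sqrt{Z_H}-1)^2$ is at most $\min\{U^2,U\}$ on $\{\tau>H\}$, and at most $Z_H+1$ otherwise. Since $Z$ is a martingale, (5) proves the Hellinger bound.

**Bounding the remainder.** With $w_i=(Z_{i-1}-1)\mathbf 1\{i\le\tau\}$,
$$
Z_H-1-\Lambda_Q=\sum_{i\le H}w_i\Delta_i'+\sum_{i\le H}w_i\Delta_i''+\mathbf 1\{\tau\le H\}\Big(Z_H-Z_\tau-\sum_{\tau<i\le H}\Delta_i\Big).
$$
The last term has $L^1$ norm at most $2\mathbb E[Z_\tau;\tau\le H]+4\mathbb P(\tau\le H)\le K\rho$. Since $|w_i|\le\min\{1,U\}$, the second term has $L^1$ norm at most $2\rho$.

For the first term, let $\bar w_i=\max_{j\le i}w_j^2$ and $\bar w_0=0$. Summation by parts, the restart property and (5) give
$$
\mathbb E\Big(\sum_iw_i\Delta_i'\Big)^2\le4\,\mathbb E\sum_j(\bar w_j-\bar w_{j-1})\sum_{i\ge j}h_i^2\le4\rho\,\mathbb E\bar w_H\le K\rho^2 .
$$
Adding the three bounds completes the proof. ∎

## Appendix C: Proof of Proposition 2

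By (F1), $h^2_{\widetilde P}\le\beta/b$ except with probability $1/t$. Since $h^2\le2$ always,
$$
\mathbb EJ_H^P(h^2_{\widetilde P})\le2\iota J_H^P(S/b)+2H/t .
$$
Fix $z$. By (3), $\Lambda_{\widetilde P}(z)$ is a sum of independent centered variables, each bounded by $\max_xB_x/b_x$. Their total variance is $\sum_x\chi_x^2/b_x$. Applying (F2) to the absolute value gives
$$
\mathbb E|\Lambda_{\widetilde P}(z)|\le\sqrt{2/\pi}\,\sqrt{\textstyle\sum_x\chi_x^2/b_x}+\sum_xB_x/b_x .
$$
Average over $z\sim P^\theta$, and apply (4) and Proposition 1. ∎

## Appendix D: Proof of Lemma 1

**(i)** Let $L_0=\lceil5(H+D)/\varepsilon\rceil$. Lemma 4(a) gives $J_{L_0}^P(h_Q^2)\le K\xi/\varepsilon^2$. For small $c_0$, Proposition 1 then gives $h(P^\theta,Q^\theta)\le\varepsilon$ on $\Theta_{L_0}$.

Under $P$, any state can be reached from any other within $2D$ steps with probability at least $1/2$. Under $Q$, the same policy succeeds with probability at least $2/5$. Repeating it shows that the diameter of $Q$ is at most $5D$. By Lemma 4(a) and (d),
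$$
L_0\,g^Q(f)\le J^Q_{L_0}(f)\le(1+4\varepsilon)J_{L_0}^P(f)\le(1+4\varepsilon)(1+\varepsilon)L_0\,g^P(f).
$$
The same chain holds with $P$ and $Q$ exchanged, because $5D\le\varepsilon L_0$.

**(ii)** By (i) and Lemma 4(a) and (c), both $J_H^P(S/n)$ and $J_H^Q(S/n)$ are at most
$$
\zeta:=5(H+D)S^2A/\varepsilon=5t\xi/(\varepsilon\iota^2).
$$
Also, $\rho:=J_H^P(h_Q^2)\le600\xi/\varepsilon$.

Write $p=P^\theta(z)$ and $q=Q^\theta(z)$. Let $F$ and $F'$ be the values of $\|G_H\|$ built from $P$ and from $Q$, set to zero off the respective supports. Then
$$
pF-qF'=(\sqrt p-\sqrt q)(\sqrt p\,F+\sqrt q\,F')+\sqrt{pq}\,(F-F').
$$
By Cauchy–Schwarz, (2) and Proposition 1, the first term has absolute sum over $z$ at most $K\sqrt{\rho\zeta}$.

For the second term, $|F-F'|\le\sum_i\|v^P_{x_is_{i+1}}-v^Q_{x_is_{i+1}}\|$ wherever $pq>0$. For each pair, summing over the common support,
$$
\sum_y\sqrt{P_{xy}Q_{xy}}\,\|v^P_{xy}-v^Q_{xy}\|\le\frac{\|\sqrt{P_x}-\sqrt{Q_x}\|_1+h(P_x,Q_x)}{\sqrt{n_x}}\le2h(P_x,Q_x)\sqrt{S/n_x}.
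$$
In the $i$-th summand, summing out the trajectory after $s_{i+1}$ contributes a factor at most $1$, by Cauchy–Schwarz. The second term therefore has absolute sum at most
$$
2\sum_i\sum_{x_{1:i}}\sqrt{P^\theta(x_{1:i})\,h_Q^2(x_i)}\;\sqrt{Q^\theta(x_{1:i})\,S/n_{x_i}}\le2\sqrt{\rho\zeta}.
$$
Finally, $\sqrt{\rho\zeta}\le K\sqrt t\,\xi/\varepsilon$.

**(iii)** Let $d^\star$ attain $V_\Theta^\star$. By (i) and Lemma 4(e), $d^\star\le(1+6\varepsilon)d'$ for some $d'\in\mathcal D^{(Q)}$. Then $d=(1-\varepsilon)d'+\varepsilon d^\circ(Q)$ satisfies $d\ge(1-7\varepsilon)d^\star$. Apply (ii), monotonicity and homogeneity. ∎

## Appendix E: Proofs of Lemmas 2 and 3

For small $c_0$, the definitions of $M$ and $L$ give
$$
L\ge\frac{\varepsilon^3t}{580\,S^2A\iota^2}\ge\frac{5(H+D)}\varepsilon.\tag{6}
$$

### Proof of Lemma 2

Call the current data *accurate* if $T_x\mathrm{KL}(\bar P_x\|P_x)\le\beta$ for every visited pair. By (F1), the data are accurate throughout the pilot with probability at least $1-1/t$.

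**Comparing killed processes.** Kill a test with probability $u_{x_i}$ just before its $i$-th transition. The probability of being killed is $\omega^Q_\theta=1-\mathbb E_{Q^\theta}\prod_i(1-u_{x_i})$.

Suppose the data are accurate. A transition from $x$ occurs only if $u_x<1$, and then $\mathrm{KL}(\bar P_x\|P_x)\le\varepsilon^2u_x$. The expected sum of $u_{x_i}$, up to and including the killing step, equals $\omega_\theta^Q$. By the chain rule, the relative entropy of the killed process under $\bar P$ with respect to that under $P$ is at most $\varepsilon^2$. Hence, for tests of any length,
$$
|\omega_\theta^P-\omega_\theta^{\bar P}|\le\varepsilon.\tag{7}
$$

**Progress.** The quantity $\Omega=\max_{\theta\in\Theta_L}\omega_\theta^P$ is nonincreasing during the pilot. Call an episode *live* if it starts with accurate data and $\Omega>1/4$.

In a live episode, the initial state of a maximizing test can be reached within $2D\le L$ steps with probability at least $1/2$. So some policy of length $2L$ from the current state has $\omega^P\ge1/8$. By (7), the policy played has $\omega^P\ge1/8-2\varepsilon\ge1/10$. Thus $Y=\min\{1,\sum_iu_{x_i}\}$ has conditional mean at least $1/10$. Since $Y\in[0,1]$, it follows that $\mathbb E[e^{-Y}\mid\text{past}]\le e^{-1/16}$.

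On the other hand, $u_x\le2\beta/(\varepsilon^2(1+T_x))$. An episode therefore increases $\sum_x\log(1+T_x)$ by at least
$$
\log\Big(1+\frac{\varepsilon^2}{2\beta}\sum_iu_{x_i}\Big)\ge\frac{\varepsilon^2Y}{4\beta}.
$$
This potential never exceeds $SA\iota$, so the values of $Y$ sum to at most $8S^2A\iota^2/\varepsilon^2$. The probability that all $M$ episodes are live is thus at most
$$
\exp\big(8S^2A\iota^2/\varepsilon^2-M/16\big)\le1/t .
$$

**Conclusion.** With probability at least $1-2/t$, the final data are accurate and $\Omega\le1/4$. By (7), $\omega_\theta^Q\le1/3$ on $\Theta_L$ for both $Q=P$ and $Q=\bar P$. Splitting the sum at the killing step and using the restart property gives $J_L^Q(u)\le\frac13+\frac13J_L^Q(u)$. Hence $J_L^Q(u)\le1/2$.

In particular $u_x<1$ for all $x$, so $\bar P\ll P$ and $\mathrm{KL}(\bar P_x\|P_x)\le\varepsilon^2u_x$. The chain rule gives $h(P^\theta,\bar P^\theta)\le\varepsilon$ on $\Theta_L$. Lemma 4(a) gives $g^P(h^2_{\bar P})\le\varepsilon^2/L$, so $\bar P\in\mathcal N$ by (6). ∎

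### Proof of Lemma 3

Put $n=t\bar d$ and $W=\sum_xe^{-\eta T_x/n_x}$. Consider one episode, conditionally on the past, and let $m_x$ be its visit counts. Its reward satisfies $g^{\bar P}(r)\ge\langle\bar d,r\rangle=W/t$. Since $5D\le\varepsilon L$, Lemma 4(a) and (d) give
$$
\mathbb E\sum_xr_xm_x\ge\big(1-\varepsilon-4\varepsilon(1+\varepsilon)\big)L\,g^{\bar P}(r)\ge(1-6\varepsilon)LW/t .
$$
By Lemma 1(i), Lemma 4(a) and (c), and $\bar d\ge\varepsilon d^\circ(\bar P)$,
$$
J_L^P(1/n)\le\frac{2LSA}{\varepsilon t}\le\frac{SA}M\le\frac\varepsilon\eta .
$$
Lemma 4(b) then gives $\eta\,\mathbb Em_x^2/n_x\le2\varepsilon\,\mathbb Em_x$. Using $e^{-a}\le1-a+a^2/2$ for $a\ge0$, the next value of $W$ has mean at most
$$
W-\eta(1-\varepsilon)\,\mathbb E\sum_xr_xm_x\le W\exp\big(-\eta(1-7\varepsilon)L/t\big).
$$
The episodes last at least $(1-2\varepsilon)t$ steps in total, so at the end $\mathbb EW\le SA\,e^{-\eta(1-9\varepsilon)}$. A missed quota implies $W\ge e^{-\eta(1-10\varepsilon)}$. By Markov's inequality, this has probability at most $SA\,e^{-\eta\varepsilon}=1/t$. ∎

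## Appendix F: Proof of Proposition 3

**The prior is local.** Write $Q_x=\Gamma/\|\Gamma\|_1$, with independent $\Gamma_y\sim\mathrm{Gamma}(\alpha_xP_{xy})$. The Chernoff exponent of a $\mathrm{Gamma}(a)$ variable at $\gamma$ is $\gamma-a-a\log(\gamma/a)\ge(\sqrt\gamma-\sqrt a)^2$. So, except with probability $2S^2Ae^{-3\iota}\le1/t$, every row has
$$
\big\|\sqrt{\Gamma/\alpha_x}-\sqrt{P_x}\big\|_2^2\le3S\iota/\alpha_x .
$$
Normalizing a vector at most doubles its distance to a unit vector, so $h_Q^2\le12S\iota/\alpha$. Lemma 4(c) now gives $Q\in\mathcal N$. In particular,
$$
\mathbb EJ_H^P(h_Q^2)\le600\xi/\varepsilon+2H/t.\tag{8}
$$

**A Stein identity for the posterior.** Let $T_{xy}$ and $T_x$ be the learner's final counts. We include its internal randomness in the data. The likelihood is proportional to $\prod_{x,y}Q_{xy}^{T_{xy}}$. The posterior rows are therefore independent and Dirichlet, with total parameters $a_x=\alpha_x+T_x$.

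Let $q$ be Dirichlet with total parameter $a$, let $\psi$ be a vector, and let $f\in C^1$. Then (compare [24])
$$
\mathbb E\big[(q\psi-\mathbb Eq\psi)f(q\psi)\big]=a^{-1}\,\mathbb E\big[\mathrm{Var}_q(\psi)f'(q\psi)\big].\tag{9}
$$
To verify this, write $q=\Gamma/\|\Gamma\|_1$ and apply $\mathbb E[(\Gamma_y-\mathbb E\Gamma_y)\Phi]=\mathbb E[\Gamma_y\partial_y\Phi]$ to $\Phi=f(q\psi)$. Multiply by $\psi(y)$ and sum over $y$. Since $\|\Gamma\|_1$ has mean $a$ and is independent of $q$, (9) follows.

Fix $\theta$ and $z$ with $P^\theta(z)>0$, and put
$$
\sigma^2=\sum_x\frac{\chi_x^2}{a_x},\qquad\delta_x=\mathrm{Var}_{Q_x}(\psi_x)-\chi_x^2,\qquad Y=\Lambda_Q(z)-\mathbb E[\Lambda_Q(z)\mid\text{data}].
$$
Rows with $\chi_x=0$ have $\psi_x=0$ and are omitted. We may assume $\sigma>0$, since (10) below is otherwise trivial. Applying (9) to each row gives
$$
\mathbb E[Yf(Y)\mid\text{data}]=\mathbb E\Big[\Big(\sigma^2+\sum_x\frac{\delta_x}{a_x}\Big)f'(Y)\Bigm|\text{data}\Big].
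$$
Now use (F3) with a shifted absolute value. Every shift of $\sigma N$ has mean absolute value at least $\sqrt{2/\pi}\,\sigma$. Also, $a_x\sigma\ge\chi_x\sqrt{a_x}\ge\chi_x\sqrt{\alpha_x}$. Hence any function $\hat\lambda$ of the data satisfies
$$
\mathbb E|\Lambda_Q(z)-\hat\lambda|\ge\sqrt{2/\pi}\;\mathbb E\sigma-\sum_x\frac{\mathbb E|\delta_x|}{\chi_x\sqrt{\alpha_x}}.\tag{10}
$$

The last expectation involves only the prior, under which $\mathrm{Var}(Q_x\psi)\le P_x\psi^2/\alpha_x$ for every $\psi$. By (3), $|\delta_x|\le|(Q_x-P_x)\psi_x^2|+B_x|Q_x\psi_x|$. Therefore $\mathbb E|\delta_x|\le2B_x\chi_x/\sqrt{\alpha_x}$, and the last sum in (10) is at most $2\sum_xB_x/\alpha_x$.

**Averaging over the counts.** Let $\bar T=\mathbb E[T\mid Q\in\mathcal N]$. Since $\sigma$ is nonnegative and convex in $T$,
$$
\mathbb E\sigma\ge(1-1/t)\sqrt{\textstyle\sum_x\chi_x^2/(\alpha_x+\bar T_x)} .
$$
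Take $\hat\lambda=\widehat P^\theta(z)/P^\theta(z)-1$ in (10), and average over $z\sim P^\theta$. Lemma 4 gives $J_H^P(S/\alpha)\le\xi/\varepsilon$. Proposition 1, (4) and (8) then yield
$$
\mathbb E\|\widehat P^\theta-Q^\theta\|_1\ge(1-1/t)\sqrt{2/\pi}\;V_\theta(\alpha+\bar T)-K\xi/\varepsilon.\tag{11}
$$
For $Q\in\mathcal N$ and $f\ge0$, Lemmas 4(a) and 1(i) give
$$
\mathbb E_Q\langle T,f\rangle\le(t+5D)\,g^Q(f)\le(1+8\varepsilon)t\,g^P(f).
$$
By Lemma 4(e), $\alpha+\bar T\le(1+9\varepsilon)t\,d$ for some $d\in\mathcal D^{(P)}$. Hence $V_\Theta(\alpha+\bar T)\ge V_\Theta^\star/\sqrt{(1+9\varepsilon)t}$. Take the supremum over $\theta$ in (11), and use $1/t\le\varepsilon$. ∎

## Appendix G: Proof of Theorem 2

If every row of $P$ is deterministic, then $C_H=V_H^\star=0$ and $\widetilde P=P$, so the claims follow from Lemmas 2 and 3. Assume otherwise.

**(a)** The comparison below is a controlled analogue of classical first-moment estimates for independent sums [25]. Let $\phi(a)=a^2/(1+a)$. By (2), $\varphi_x(n)=\sum_yP_{xy}\phi(\|v_{xy}\|)$.

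Put $\Phi(m)=\sqrt{1+\|m\|^2}$ and $E(m,v)=\Phi(m+v)-\Phi(m)-\langle\nabla\Phi(m),v\rangle$. The function $\Phi$ is 1-Lipschitz, and its Hessian has eigenvalues in $[\Phi^{-3},1]$. Thus
$$
0\le E(m,v)\le\min\{\|v\|^2/2,\,2\|v\|\}\le3\phi(\|v\|).
$$
Consequently, any martingale $G$ with $G_0=0$ satisfies
$$
\mathbb E\|G_H\|\le1+3\sum_i\mathbb E\,\phi(\|G_i-G_{i-1}\|).\tag{12}
$$
In particular, $J_H^P(\varphi(n))\le1$ implies $V_H(n)\le4$.

Conversely, let $\|m\|\le1$. If $\|v\|\le1$, then $E(m,v)\ge5^{-3/2}\|v\|^2/2\ge\|v\|^2/23$. For larger $v$, convexity gives $E(m,v)\ge\|v\|/23$. So $E(m,v)\ge\phi(\|v\|)/23$.

Suppose $V_H(n)\le1/24$, and let $\tau$ be the first index at which the score martingale has norm above $1$. For every test,
$$
\frac1{23}\,\mathbb E\sum_{i\le\tau\wedge H}\varphi_{x_i}(n)\le\mathbb E\Phi(G_H)-1\le\mathbb E\|G_H\|\le\frac1{24}.
$$
Doob's inequality gives $\mathbb P(\tau\le H)\le1/24$. By the restart property, $J=J_H^P(\varphi(n))$ satisfies $J\le23/24+J/24$. Hence
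$$
V_H(n)\le1/24\quad\Longrightarrow\quad J_H^P(\varphi(n))\le1.\tag{13}
$$
The two implications and homogeneity prove (a).

**(b)** If $\xi>c_0\varepsilon^4$, both bounds are trivial for large $K$. Otherwise, condition on a pilot as in Lemma 2. The proof of (a), applied to $\bar P$, gives $V_H^{\bar P}(\bar d)\le100V_H^\star(\bar P)$. Lemma 1 then gives
$$
V_H(b)\le K\big(\sqrt{C_H/t}+\xi\big),\qquad\iota J_H^P(S/b)\le K\xi .
$$
The proof of Lemma 3 uses only that $\bar d\in\mathcal D^{(\bar P)}$ and $\bar d\ge\varepsilon d^\circ(\bar P)$. The risk bound therefore follows from Proposition 2, as in Theorem 1.

For the uniform bound, apply (F1) and Bernstein's inequality. Except with probability $2/t$, we have $h_{\widetilde P}^2\le\beta/b$ and
$$
|\widetilde P_{xy}-P_{xy}|\le\sqrt{6\iota P_{xy}(1-P_{xy})/b_x}+2\iota/b_x\qquad\text{for all }x,y.
$$
Put $n=(24V_H(b))^2b$ and $\lambda=24\sqrt{6\iota}\,V_H(b)$, so that $V_H(n)=1/24$. With $v$ built from this $n$, an increment of $\Lambda_{\widetilde P}/\lambda$ along $(x,y)$ has size at most $\|v_{xy}\|+2\iota/(\lambda b_xP_{xy})$. The function $\phi$ is increasing and 1-Lipschitz. So (12) and (13) give, for every test,
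$$
\mathbb E_{z\sim P^\theta}|\Lambda_{\widetilde P}(z)|\le4\lambda+6\iota J_H^P(S/b).
$$
Proposition 1 adds at most $K\iota J_H^P(S/b)$. The failure probabilities sum to at most $5/t$. ∎

## Appendix H: Proofs for Section V

### Proof of Proposition 4

**(i)** Assume $\dim(P)>0$, and let $d$ maximize $\sum_x(k_x-1)\log d_x$ over $\mathcal D^{(P)}$. As in Lemma 4(c), $g^P((k-1)/d)=\dim(P)$. The upper bounds follow from Lemma 4(a), (2) and $\varphi_x(n)\le(k_x-1)/n_x$.

If $n$ is feasible for (1), Lemma 4(a) gives
$$
\|n\|_1\ge H\sum_xn_x\varphi_x(n),\qquad\varphi_x(n)\le\frac1{Hd^\circ_x(P)}.\tag{14}
$$
As $H\to\infty$, the second inequality forces $n_x\to\infty$ whenever $k_x>1$. Then $n_x\varphi_x(n)\to k_x-1$, and the first inequality gives the limit.

**(ii)** Put $k=S/4$. Take a complete binary tree with $2k$ leaves, and one extra waiting state. At internal nodes, actions move deterministically to a child, and both children are available. Call $k$ of the leaves sources. Every action at a source moves to a uniformly random non-source leaf. These leaves lead to the waiting state, which moves to the root with probability $1/D_0$ and otherwise stays put. The diameter is at most $D_0+2\log_2S\le3D_0$.

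Each of the $kA$ source pairs has $\varphi_x(n)=(k-1)/(n_x+\sqrt{n_x(k-1)})$. Feasibility requires $\varphi_x(n)\le1$, which implies $n_x\ge(k-1)/3$ and $n_x\varphi_x(n)\ge(k-1)/3$. By flow balance, the waiting state carries at least $D_0$ times the mass of the sources. Together with (14), this gives $C_H\ge\max\{H,D_0\}\,Ak(k-1)/3$.

**(iii)** In each of two states, let action 1 switch the state with probability $p=1/H$, and action 2 with probability $1/2$. Then $D=2$ and $\dim(P)=4$, so (i) bounds $V_H^\star$.

By symmetry, $d\propto c^2$ is stationary. It equalizes the ratios $c_x/\sqrt{d_x}$, so it is the unique minimizer of $V_1$. It also maximizes each concave objective $U_\kappa$, whose gradient $(c_x/\sqrt{d_x})^\kappa$ is constant there. It gives mass at most $2p$ to each pair with action 1.

The test that always plays action 1 never switches with probability $(1-p)^H\ge1/4$. On this event, the visited pair has $\chi_x^2\ge H^2p=H$. Hence $V_H(d)\ge\frac14\sqrt{H/(2p)}\ge H/6$. ∎

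### Proof of Corollary 1

An optimal policy for $\widehat P$ has regret at most $\max_\theta\|\widehat P^\theta-P^\theta\|_1$. The upper bound follows from Theorem 2(b).

For the converse, consider two kernels $Q,Q'$. Every test is a mixture of deterministic tests, so a deterministic $\theta$ attains $\delta=\frac12\max_\theta\|Q^\theta-Q'^\theta\|_1$. Let $B=\{z:Q^\theta(z)>Q'^\theta(z)\}$. Define a task from the initial state of $\theta$. Its payoff is $\mathbf 1_B$ if the first action agrees with $\theta$, and the constant $\frac12(Q^\theta(B)+Q'^\theta(B))$ otherwise.

Suppose a policy takes the first action of $\theta$ with probability $w$. Under either kernel, it gives each trajectory in $B$ at most $w$ times its probability under $\theta$. Its regret is therefore at least $(1-w)\delta/2$ under $Q$, and at least $w\delta/2$ under $Q'$. For any fixed map from tasks to policies, it follows that
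$$
\mathrm{Reg}(Q)+\mathrm{Reg}(Q')\ge\tfrac14\max_\theta\|Q^\theta-Q'^\theta\|_1 .
$$
Draw $Q$ from the prior of Proposition 3, run the learner, and draw $Q'$ from the posterior, independently of $Q$ given the data. The two regrets have the same expectation. Moreover, $Q'$ is itself a randomized estimator, so Proposition 3 bounds the expected right side from below. Kernels outside $\mathcal N$ contribute at most $1/t$ to the expected regret, and Theorem 2(a) completes the proof. ∎
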